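# Observed Actions Beat the Diameter: Tight Round Complexity of Nash Equilibrium Seeking in Large Strongly Monotone N-coalition Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how many rounds are needed to approach the Nash equilibrium of a strongly monotone N-coalition game when the actions are observed. In each round, an agent evaluates its own cost and gradient a bounded number of times, communicates with its neighbors, sets one scalar action, and reads every action through a $b$-bit quantizer. Let $\rho$ be the least radius $r$ such that, in each coalition of size $m$, every ball of radius $r$ contains at least $m/(br)$ agents. A strategy that signals through vanishing perturbations of the actions reaches relative accuracy $\varepsilon$ in $O(\rho\kappa\log(1/\varepsilon))$ rounds. Here $\kappa$ is the condition number, and the constant is logarithmic in a bound on the local Lipschitz constants. Even for $b=1$, the radius is at most $\lceil\sqrt m\,\rceil$ on every connected graph, whereas consensus-based strategies need at least the diameter. If the coalitions are polynomially large in $\kappa/\varepsilon$ and the two largest have comparable sizes, this bound is optimal on every network among all randomized strategies. For exactly observed actions and large coalitions, the same answer with $b=1$ holds among deterministic continuous strategies.

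**Key Words:** Nash equilibrium seeking; N-coalition game; full-decision information; round complexity; lower bounds

## 1 Introduction

Ye and Hu [1] introduced games in which $N$ coalitions compete while the members of each coalition cooperate. Agent $j$ of coalition $i$ controls a scalar $x_{ij}$ and has access only to its own cost $f_{ij}$. The coalition wishes to minimize

$$f_i(x)=\sum_{j=1}^{m_i}f_{ij}(x).\tag{1}$$

Their strategy estimates the coalition's gradient by dynamic average consensus and feeds it to a slow gradient play. It converges exponentially when the gain is small enough. This leaves a basic question: how fast can *any* strategy converge on a given network?

One might expect each gradient step to cost the diameter of the communication graph. However, the model of [1] evaluates every gradient at the true action profile, a setting now called full-decision information [4]. If the agents can see this profile, every action is a narrow public channel. One action is too narrow to carry a gradient with $m_i$ entries, but the actions of a whole neighborhood can carry it together. We show that this effect determines the complexity of the problem for large coalitions.

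*Related Works:* The strategy of [1] was developed further in [2], and its communication cost was reduced by interference graphs in [3]. Linear convergence under partial-decision information was obtained in [4]. For nodes that cannot observe one another, optimal round bounds are known for convex optimization [5] and variational inequalities [6]. They are proportional to the diameter or to the inverse square root of the spectral gap, and both quantities have order $m$ on a path of $m$ nodes. The lower bounds in [5, 6] assume that iterates stay in the span of available gradients. Strategies that signal through actions violate that assumption.

Signalling through actions is an old idea in control [7] and in games [8]. Networks with wide local links and a narrow global channel were introduced in [9]. Our radius $\rho$ is essentially the *neighborhood quality* of Chang, Hecht, Leitersdorf and Schneider [10]. They showed that it determines the time for a single aggregation, up to polylogarithmic factors, and our partition of the graph follows their idea. Their result gives no lower bound for the product $\rho\kappa\log(1/\varepsilon)$, because a seeking strategy may compress, overlap or skip aggregations.

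Our update is Popov's method [11], combined with zooming and differential quantization [12, 13] and error feedback [14]. Compressed methods for variational inequalities appear in [15]. The lower bounds borrow the chain construction of [16], its splitting between two agents [17], and the stepwise exposure of a random matrix [18, 19]. In particular, [19] proves an $\Omega(\kappa\log(1/\varepsilon))$ bound for centralized randomized linear solvers. The Borsuk–Ulam theorem was used against continuous encodings in [20].

For strongly monotone games and a bounded number of cost evaluations per round, the contributions are as follows.

- A deterministic strategy converges in $O(\rho\kappa\log(1/\varepsilon))$ rounds, with an extra logarithmic factor in the local Lipschitz bound when the readings are quantized (Theorem 1). On a path, the network factor drops from $m$ to $\sqrt m$.
- For large coalitions of comparable size, a matching lower bound holds on every network and for every $b$ (Theorem 2). It allows randomization, arbitrary encodings, unlimited memory and unlimited messages between neighbors.
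- For exact readings, a matching bound holds for deterministic continuous strategies under a much milder size condition (Theorem 3). The single-coalition analogue has $\sqrt\kappa$ in place of $\kappa$ (Theorem 4).

Section 2 gives the model. Section 3 presents the strategy and the results, Section 4 an example, and Section 5 the conclusion. The proofs are in Section 6.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. $B(a,r)$ is the set of agents in the coalition of $a$ within graph distance $r$ of $a$. The letters $c,c_0,C$ denote positive absolute constants. In Section 6, $O(\cdot)$ hides only absolute constants.

## 2 Problem Formulation

Coalition $i$ has $m_i$ agents, an action vector $x_i\in\mathbb R^{m_i}$ and a communication graph $\mathcal G_i$. There are no links between coalitions. Put $n=\sum_i m_i$ and $p_{ij}(x)=\nabla_{x_i}f_{ij}(x)\in\mathbb R^{m_i}$. The pseudo-gradient $\mathcal P(x)\in\mathbb R^n$ has $i$th block $\sum_jp_{ij}(x)$.

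**Assumption 1** *Each $\mathcal G_i$ is a connected undirected graph.*

**Assumption 2** *The costs are continuously differentiable, $\mathcal P$ is $L$-Lipschitz, and for some $\mu>0$,*

$$(x-x')^T(\mathcal P(x)-\mathcal P(x'))\ge\mu\|x-x'\|^2\quad\text{for all }x,x'.\tag{2}$$

*The unique zero $x^*$ of $\mathcal P$, which is the Nash equilibrium, satisfies $\|x^*\|\le R$.*

We write $\kappa=L/\mu$. The local costs need not be convex. The next assumption is used only for quantized readings.

**Assumption 3** *Each $p_{ij}$ is $\ell_{ij}$-Lipschitz and $\|p_{ij}(0)\|\le\ell_{ij}R$. Moreover, $\sum_{i,j}\ell_{ij}\le HL$ for an integer $H\ge1$.*

The graphs and these constants are known to all agents. Round $t=1,2,\dots$ has four steps.

1. Each agent evaluates $f_{ij}$ and its full gradient at $Q$ points of its choice.
2. Each agent exchanges arbitrary messages with its neighbors.
3. Each agent sets its action $x_{ij}(t)$.
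4. All agents receive a reading of every action.

A *$b$-bit reading*, with $b\ge1$, is the image of $x_{ij}(t)$ under a map with at most $2^b$ values. The strategy may choose this map from the earlier readings. An *exact reading* is $x_{ij}(t)$ itself.

An agent's choices are arbitrary measurable functions of what it has seen and of a shared random seed. A strategy with exact readings is *continuous* if it is deterministic and all evaluation points and actions depend continuously on the values and gradients returned so far.

**Remark 1** *This is a discrete-time form of the setting of [1] in which access to the action profile is taken literally. A lower bound needs a restriction such as finite precision or continuity. Otherwise, an agent could pack a whole gradient into the digits of one action.*

For a connected graph $\mathcal G$ and $h>0$, define

$$\rho(\mathcal G,h)=\min\{r\in\{1,2,\dots\}:\ r\,|B(a,r)|\ge h\ \text{ for all }a\},\qquad \rho_b=\max_i\rho(\mathcal G_i,m_i/b).\tag{3}$$

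This quantity is nondecreasing in $h$. If $\mathcal G$ has $m\ge h$ vertices, then $|B(a,r)|\ge\min\{r+1,m\}$. Hence

$$\rho(\mathcal G,h)\le\lceil\sqrt h\,\rceil,\qquad \rho(\mathcal G,kh)\le k\rho(\mathcal G,h)\quad(k=1,2,\dots),\tag{4}$$

where the second inequality holds because balls grow with their radius. On a grid of fixed dimension $\nu$ with equal sides, $\rho(\mathcal G,m)$ has order $m^{1/(\nu+1)}$, while the diameter has order $m^{1/\nu}$.

## 3 Nash Equilibrium Seeking with Observed Actions

We first describe the strategy and explain its design. The convergence result and the lower bounds follow.

### 3.1 Seeking Strategy Design

For $b$-bit readings, let $\lambda=\lceil\log_2(33H)\rceil$. For exact readings, put $b=\lambda=1$. Let $\rho=\rho_b$.

In each graph, choose an inclusion-maximal set of *centers* at pairwise distances greater than $2\rho$. Each agent joins its nearest center, with ties resolved by the smallest index. This partitions the coalitions into *cells*. For a cell $S$, let $p_S$ and $\ell_S$ be the sums of $p_{ij}$ and $\ell_{ij}$ over its members.

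The strategy runs in stages $k=0,1,\dots$ of $(4+\lambda)\rho$ rounds each. At the start of stage $k$, all agents know a point $y^k$ and a scale $s_k$. Initially $y^0=0$ and $s_0=R$.

*Summation ($4\rho$ rounds).* The agents play $y^k$ and evaluate $p_{ij}(y^k)$. Each cell sums these vectors along a spanning tree and returns $p_S(y^k)$ to its members.

*Display ($\lambda\rho$ rounds).* The agents play

$$x_{ij}(t)=y^k_{ij}+\frac{R\theta^k}{2\sqrt n}\,\psi_{ij}(t),\qquad |\psi_{ij}(t)|\le1,\qquad\theta=\Big(1-\frac1{8\kappa}\Big)^{1/2}.\tag{5}$$

With exact readings, the members of $S$ divide the coordinates of $p_S(y^k)$ evenly among themselves. A coordinate $z$ is displayed as $\psi=\frac2\pi\arctan z$. All agents thus learn $\hat p_S^k=p_S(y^k)$.

With $b$-bit readings, the members of a cell $S$ in coalition $i$ compute

$$\xi_S^k=\frac{p_S(y^k)-e_S^{k-1}-\hat p_S^{k-1}}{\ell_Ss_k},\qquad \hat p_S^k=\hat p_S^{k-1}+\ell_Ss_k[\xi_S^k],\qquad e_S^k=e_S^{k-1}+\hat p_S^k-p_S(y^k).\tag{6}$$

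Here $[\cdot]$ rounds each coordinate to the nearest multiple of $1/(4H\sqrt{m_i})$. Quantities with negative stage index are zero, and $\xi_S^k=0$ if $\ell_S=0$. The members divide the bits of $[\xi_S^k]$ evenly among themselves. A symbol $z\in\{0,\dots,2^b-1\}$ is displayed as $\psi=2^{-b}z$, and the quantizer returns the nearest symbol. All agents thus learn $\hat p_S^k$.

*Update.* Let the $i$th block of $\hat{\mathcal P}^k$ be the sum of $\hat p_S^k$ over the cells of coalition $i$. With $\gamma=1/(8L)$, every agent computes

$$y^{k+1}=y^k-\gamma(2\hat{\mathcal P}^k-\hat{\mathcal P}^{k-1}),\qquad s_{k+1}=\|y^{k+1}-y^k\|+\tfrac12s_k.\tag{7}$$

### 3.2 Discussions on the Strategy

Large cells take long to sum their gradients, and small cells take long to display them. The radius $\rho$ balances the two costs. In (6), the *accumulated* quantization error is proportional to the recent movement of $y^k$. For this reason, the number of bits per coordinate does not depend on $\kappa$ or $\varepsilon$.

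The lower bounds rest on the same balance. Some agent has a neighborhood so small that, in a window of about $\rho$ rounds, it can display only a fraction of a gradient. We place one coalition's cost at this agent. A rival then cannot react to that agent's new gradients within the same window. We show that each window reduces the error by at most a factor $1-O(1/\kappa)$.

### 3.3 Convergence Results

The first two lemmas show that each stage fits into its allotted rounds.

**Lemma 1** *Under Assumption 1, every cell of coalition $i$ has at least $m_i/(b\rho)$ agents and a spanning tree of depth at most $2\rho$.*

Proof: Given in Section 6.2. □

**Lemma 2** *Under Assumption 3, recursion (6) satisfies $\|e_S^k\|\le\ell_Ss_k/(8H)$. The vector $[\xi_S^k]$ lies in a fixed set of at most $2^{\lambda m_i}$ points.*

Proof: Given in Section 6.3. □

**Theorem 1** *Let Assumptions 1–2 hold, and also Assumption 3 if the readings are quantized. Then the strategy of Section 3.1 satisfies*

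$$\|x(t)-x^*\|\le3R\exp\Big(-\frac{t}{16(4+\lambda)\rho_b\kappa}\Big)\quad\text{for all }t\ge1.\tag{8}$$

*It needs only $Q=1$ and messages of $m_i$ real numbers. With exact readings, it is continuous.*

Proof: Given in Section 6.4. □

**Remark 2** *With exact readings, it suffices for each agent to read one coalition partner's action per round and to measure $p_{ij}$ at the profile actually played, as in [1]. Indeed, the update of $y^k$ is coordinatewise, so an agent needs one number from each of at most $\rho$ cells. Each agent also displays at most $\rho$ numbers. By König's edge-coloring theorem, these transfers split into $\rho$ matchings. The unperturbed actions are read during the summation, and one extra round per stage is used to move to $y^k$.*

### 3.4 Lower Bounds

In the following results, the connected graphs are arbitrary.

**Theorem 2** *There are absolute constants $c,C$ with the following property. Let $H\ge N\ge2$, $\kappa\ge C$ and $0<\varepsilon\le1/16$. Let $i\ne i'$ be coalitions with*

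$$d:=\min\{m_i,m_{i'}\}\ge CQ^2(\kappa/\varepsilon)^{12}.$$

*For every randomized strategy with $b$-bit readings and every round*

$$T\le c\,\rho(\mathcal G_i,d/b)\,\kappa\ln(1/\varepsilon),$$

*there is a quadratic game satisfying Assumptions 1–3 on which $\|x(T)-x^*\|>\varepsilon R$ with probability at least $3/4$.*

Proof: Given in Section 6.5. □

**Theorem 3** *Let $N\ge2$, $\kappa\ge4$, $i\ne i'$ and $1\le T\le\min\{m_i,m_{i'}\}/(16Q)$. For every continuous strategy with exact readings, there is a quadratic game satisfying Assumptions 1–2 on which*

$$\|x(T)-x^*\|\ge\frac R{11}\exp\Big(-\frac{16T}{\rho(\mathcal G_i,m_i)\,\kappa}\Big).\tag{9}$$

Proof: Given in Section 6.6. □

The *round complexity* is the least $T$ for which some strategy achieves $\|x(T)-x^*\|\le\varepsilon R$ with probability at least $1/2$ on every admissible game.

**Corollary 1** *Let $N\ge2$, $\kappa\ge C$ and $0<\varepsilon\le1/121$.*

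*(a) Suppose that $H\ge N$, that every coalition has at least $CQ^2(\kappa/\varepsilon)^{12}$ agents, and that the two largest differ in size by at most a factor of two. With $b$-bit readings, the round complexity is*

$$\Theta\big(\rho_b\,\kappa\ln(1/\varepsilon)\big).$$

*The lower constant is absolute, and the upper constant is $O(\log H)$.*

*(b) Suppose that every coalition has at least $Q\rho_1\kappa\ln(1/\varepsilon)$ agents. With exact readings, the round complexity of continuous strategies is $\Theta(\rho_1\kappa\ln(1/\varepsilon))$, with absolute constants.*

Proof: Theorem 1 gives the upper bounds. Let $i$ attain the maximum in (3), and let $i'$ be the largest other coalition. In (a), $d\ge m_i/2$, so $\rho(\mathcal G_i,d/b)\ge\rho_b/2$ by (4), and Theorem 2 applies. In (b), Theorem 3 applies to every $T<\rho_1\kappa\ln(1/\varepsilon)/32$ and gives an error greater than $R\sqrt\varepsilon/11\ge\varepsilon R$. □

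For coalitions of equal size $m$, the condition in (b) holds once $m\ge4Q^2\kappa^2\ln^2(1/\varepsilon)$.

The last result concerns social cost minimization.

**Theorem 4** *Let $N=1$, $\kappa\ge16$ and $0<\varepsilon\le1$, and let the readings be exact. Under Assumptions 1–2, a continuous strategy achieves $\|x(t)-x^*\|\le\varepsilon R$ for all $t\ge C\rho_1\sqrt\kappa\ln(\kappa/\varepsilon)$. Conversely, for every continuous strategy and $1\le T\le m_1/(16Q)$, some such problem satisfies (9) with $\sqrt\kappa$ in place of $\kappa$.*

Proof: Given in Section 6.7. □

## 4 A Numerical Example

Consider three coalitions of $10^6$ agents each. The following values are computed directly from (3).

| Graph | Diameter | Smallest ball of radius $r\approx\rho$ | $\rho(\mathcal G,10^6)$ |
|---|---|---|---|
| Path | 999,999 | $r+1$ | 1000 |
| Cycle | 500,000 | $2r+1$ | 707 |
| $1000\times1000$ grid | 1998 | $(r+1)(r+2)/2$ | 125 |

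Let $f_{ij}=x_{ij}^2/2$, except that the last agent on the path has the extra term $\pm Rx_{11}$, where agent $(1,1)$ is the first agent on the path. Then $\kappa=1$ and $x^*_{11}=\mp R$.

Take any strategy in which the actions of others affect an agent only through its own gradient. Discretizations of the strategy in [1] are of this kind. In the present game, the sign can then travel only one link per round. Before round 999,999, the action $x_{11}$ is therefore the same for both signs, and the error is at least $R$ for one of them.

With exact readings, Theorem 1 gives an error of at most $3Re^{-t/80000}$. This is below $10^{-3}R$ from round 641,000 on, before any message could have crossed the path. The constants have not been optimized, and the ratio between the two times grows like $\sqrt m$.

## 5 Conclusion

For large strongly monotone N-coalition games with observed actions, and under the conditions of Corollary 1, the round complexity is $\Theta(\rho\kappa\log(1/\varepsilon))$ on every network. It is governed by the volume growth of the communication graphs, and it can be polynomially smaller than their diameter.

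The lower bounds limit the number of evaluations per round, and their hard games concentrate each coalition's cost in one or two agents. They do not settle the complexity for small coalitions, for evenly spread costs, or for agents with unlimited access to their own costs. The strategy assumes that all agents follow it, and it exposes sums of gradients to rivals.

## 6 Appendix

### 6.1 Preliminaries

Rescaling the costs and the actions changes $L$ and $R$ but preserves $\kappa$ and $H$. In the lower bounds, we may therefore choose $L$ and $R$ freely.

We use the Borsuk–Ulam theorem in this form [21]: a continuous odd map from the unit sphere of a Euclidean space of dimension greater than $k$ into $\mathbb R^k$ has a zero.

**Lemma 3** *Fix a strategy, its seed, an agent $a$, the costs of all other agents, and the history before a window of $r$ rounds. Let $\zeta$ list the readings of the actions in $B(a,r-1)$ during the first $r-1$ rounds of the window. The points evaluated in the window by agents outside $B(a,r-1)$ are functions of $\zeta$ alone, whatever answers $a$ receives.*

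Proof: We show by induction on $\tau=0,\dots,r-1$ that $\zeta$ determines the information of every agent outside $B(a,\tau)$ after $\tau$ rounds. This is clear for $\tau=0$.

Let $\tau\ge1$. An agent outside $B(a,\tau)$ and all its neighbors lie outside $B(a,\tau-1)$, so none of them is $a$. Their evaluations and messages in round $\tau$ are determined, and hence so is the agent's action. This covers all actions outside $B(a,r-1)$. The remaining readings are listed in $\zeta$, which completes the induction.

Finally, the evaluations in round $\tau+1$ use only the agent's own cost and its information after $\tau$ rounds. □

**Lemma 4** *Let $g_1,\dots,g_k$ be random vectors adapted to a filtration $(\mathcal F_s)$. Given $\mathcal F_{s-1}$, let $g_s$ be uniform on the unit sphere of an $\mathcal F_{s-1}$-measurable subspace of dimension at least $d/2$. Let $Z_s$ be $\mathcal F_{s-1}$-measurable matrices with $l$ columns and $\|Z_s\|\le1$. Then the matrix $X$ with rows $g_s^TZ_s$ satisfies*

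$$\Pr(\|X\|>\tau)\le9^{k+l}e^{-d\tau^2/16}.$$

Proof: A uniform unit vector $g$ in dimension $d'\ge d/2$ satisfies $\mathbb E(z^Tg)^{2j}\le(2j-1)!!\,(\|z\|^2/d')^j$, and its odd moments vanish. Thus $\mathbb Ee^{z^Tg}\le e^{\|z\|^2/d}$.

For fixed unit vectors $u,v$, successive conditioning gives $\mathbb Ee^{t\,u^TXv}\le e^{t^2/d}$. Hence $\Pr(u^TXv>\tau/2)\le e^{-d\tau^2/16}$. The two unit spheres have $1/4$-nets of sizes at most $9^k$ and $9^l$, and $\|X\|$ is at most twice the maximum of $u^TXv$ over these nets [22, Chapter 4]. A union bound finishes the proof. □

### 6.2 Proof of Lemma 1

An agent within distance $\rho$ of a center is farther than $\rho$ from every other center. Each cell therefore contains a ball of radius $\rho$, and (3) gives the size bound.

By maximality, each agent $a$ is within distance $2\rho$ of its center. If a vertex on a shortest path from $a$ to that center preferred another center, then so would $a$, by the triangle inequality and the tie rule. These paths thus stay in the cell, which gives the tree. □

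### 6.3 Proof of Lemma 2

Assume $\ell_S>0$, since otherwise $p_S=0$ and all quantities vanish. Put $\sigma=1/(8H)$. Rounding moves a vector by at most $\sigma$, and (6) gives $e_S^k=\ell_Ss_k([\xi_S^k]-\xi_S^k)$. This proves the first claim.

Next, $\|\xi_S^0\|\le1$ by Assumption 3. For $k\ge1$, the numerator of $\xi_S^k$ equals

$$p_S(y^k)-p_S(y^{k-1})-2e_S^{k-1}+e_S^{k-2}.$$

Since $s_{k-2}\le2s_{k-1}$, its norm is at most $\ell_S(\|y^k-y^{k-1}\|+4\sigma s_{k-1})\le\ell_Ss_k$. So $\|\xi_S^k\|\le1$ for all $k$.

Write $m=m_i$. The integer vector $4H\sqrt m\,[\xi_S^k]$ has 1-norm at most $4Hm+m/2\le5Hm$. The number of such vectors is at most

$$2^m\binom{5Hm+m}{m}\le\big(2e(5H+1)\big)^m\le(33H)^m\le2^{\lambda m}.\qquad\square$$

### 6.4 Proof of Theorem 1

By Lemma 1, the summation takes at most $4\rho$ rounds. In $\lambda\rho$ rounds, a cell can display $\lambda m_i$ bits, or $m_i$ real numbers if the readings are exact. By Lemma 2, the strategy is well defined. With exact readings, $y^k$ is linear in the returned gradients, so the strategy is continuous.

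Let $e^k=\sum_{l\le k}(\hat{\mathcal P}^l-\mathcal P(y^l))$. By Lemma 2 and Assumption 3, $\|e^k\|\le Ls_k/8$. With exact readings, $e^k=0$. Define

$$w^k=-\gamma\sum_{l<k}\mathcal P(y^l).$$

Summing (7) gives $y^k=-\gamma\sum_{l<k}\hat{\mathcal P}^l-\gamma\hat{\mathcal P}^{k-1}$. Hence, for $k\ge1$,

$$y^k-w^{k+1}=\gamma\big(\mathcal P(y^k)-\mathcal P(y^{k-1})-2e^{k-1}+e^{k-2}\big).$$

Using $s_{k-2}\le2s_{k-1}$, we obtain

$$\|y^k-w^{k+1}\|\le s_k/8.\tag{10}$$

This also holds for $k=0$, because $\|\mathcal P(0)\|\le LR$.

Let $k\ge1$ and $\Delta_k=\|y^k-w^k\|$. By (7) and (10), $s_k\le\Delta_k+\frac58s_{k-1}$. Convexity of the square gives

$$s_k^2\le\tfrac83\Delta_k^2+\tfrac58s_{k-1}^2.\tag{11}$$

Since $w^{k+1}=w^k-\gamma\mathcal P(y^k)$,

$$\|w^{k+1}-x^*\|^2=\|w^k-x^*\|^2-2\gamma\mathcal P(y^k)^T(y^k-x^*)+\|w^{k+1}-y^k\|^2-\Delta_k^2.$$

By (2),

$$2\mathcal P(y^k)^T(y^k-x^*)\ge2\mu\|y^k-x^*\|^2\ge\mu\|w^k-x^*\|^2-2\mu\Delta_k^2.$$

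Define the Lyapunov function $\Phi_k=\|w^k-x^*\|^2+s_{k-1}^2/4$. Using (10), (11) and $\gamma\mu\le1/8$,

$$\begin{aligned}\Phi_{k+1}&\le(1-\gamma\mu)\|w^k-x^*\|^2-\tfrac34\Delta_k^2+\tfrac{17}{64}s_k^2\\&\le(1-\gamma\mu)\|w^k-x^*\|^2+\tfrac{85}{512}s_{k-1}^2\le\theta^2\Phi_k.\end{aligned}$$

Moreover, $\Phi_1\le(9R/8)^2+R^2/4\le2R^2$. By (10) and the Cauchy–Schwarz inequality,

$$\|y^k-x^*\|\le\big(\tfrac{17}{16}\Phi_{k+1}\big)^{1/2}\le\tfrac32R\theta^k.$$

By (5), the error is at most $2R\theta^k$ throughout stage $k$. Round $t$ lies in a stage $k\ge t/((4+\lambda)\rho)-1$, and $\theta\le e^{-1/(16\kappa)}$. This gives (8). □

### 6.5 Proof of Theorem 2

Relabel $i,i'$ as $1,2$. Put

$$L=2,\quad\delta=\mu=2/\kappa,\quad q=1-\delta,\quad R=2/\sqrt{1-q^2},\quad\eta=c_0\delta^2\varepsilon^2.$$

We first choose $c$ and $c_0$ small, and then $C$ large. In particular, $q^2\ge1/2$.

Let $r=\rho(\mathcal G_1,d/(1000b))$. By minimality of $r$, some agent $a_1$ of coalition 1 satisfies

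$$b(r-1)|B(a_1,r-1)|<d/1000.\tag{12}$$

Let $a_2$ be any agent of coalition 2. Run the strategy for $J=\lceil T/r\rceil$ windows of $r$ rounds. By (4), $J\le1000c\,\kappa\ln(1/\varepsilon)+1$. For small $c$ and large $C$, this implies

$$256\,\delta(J+2)\le\ln(1/\varepsilon).\tag{13}$$

**Step 1: the random game.** Let $z_1,z_2$ be the first $d$ coordinates of $x_1,x_2$, and let $z=(z_1,z_2)$. Draw independent Haar-distributed orthogonal $d\times d$ matrices $A_1,A_2$. Set

$$f_{a_1}=\tfrac12\|x_1\|^2-qz_1^TA_1z_2-e_1^Tz,\qquad f_{a_2}=\tfrac12\|x_2\|^2-qz_2^TA_2z_1,$$

where $e_1$ is the first coordinate vector. In every other coalition $i$, one agent has cost $\|x_i\|^2/2$. All remaining costs are zero.

Define the orthogonal map $Wz=(A_1z_2,A_2z_1)$. The pseudo-gradient is $(I-qW)z-e_1$ on the coordinates $z$ and the identity on the others. Take $\ell_{ij}=2$ for the $N$ agents with nonzero cost, and $\ell_{ij}=0$ otherwise. Assumptions 1–3 then hold provided that $z^*=(I-qW)^{-1}e_1$ has norm at most $R$. Step 4 verifies this with high probability.

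**Step 2: exposing $W$.** An evaluation by $a_1$ or $a_2$ is determined by one product with $W$ and one with $W^T$. Each product is applied to a vector in one half of $\mathbb R^{2d}$. We record the products as pairs $(u_s,v_s)$ with $v_s=Wu_s$, where both families are orthonormal.

A *forward step* at a vector chooses a new $u_s$ in the relevant half by Gram–Schmidt, so that the vector lies in the span of the $u$'s. It then reveals the *fresh* vector $v_s$. A *backward step* chooses $v_s$ in the same way and reveals the fresh vector $u_s$. If the vector already lies in the span, the new direction is chosen by a fixed measurable rule from the earlier pairs of the same matrix. Pairs of $A_1$ have $u_s$ in the second half and $v_s$ in the first. For $A_2$, the halves are reversed.

Given the seed and the earlier pairs, $A_1$ and $A_2$ are independent, and each is uniform among the orthogonal matrices consistent with its pairs. This follows by induction from the invariance of Haar measure, since the next chosen vector is a function of these data. Each fresh vector is therefore conditionally uniform among the unit vectors in its half that are orthogonal to the earlier vectors of its family. For steps of $A_1$, this remains true after conditioning on all of $A_2$.

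For the analysis, append three more windows. Windows $J+1$ and $J+2$ consist of one forward step each, at the two halves of the played vector $z(T)$. Window $J+3$ consists of forward steps at $e_1,We_1,\dots,W^{M-1}e_1$, where $M=\lceil\delta^{-1}\ln(1/\eta)\rceil$.

By (4), $r\le2\sqrt d$. The total number of steps is thus

$$K=4QrJ+2+M=O\big(Q\sqrt d\,(\kappa/\varepsilon)^2\big).$$

Since $d\eta^2=16c_0^2\,d\,(\varepsilon/\kappa)^4$, the size condition gives $K\le d\eta^2/10^4$ for large $C$. In particular, $K\le d/2$, so Lemma 4 applies to the fresh vectors.

**Step 3: a good event.** Let the columns of $U,V$ be the vectors $u_s,v_s$ of the forward steps. Let $U',V'$ collect those of the backward steps. Put $\Gamma=V^TU$, so that $\|\Gamma\|\le1$. Subscripts such as $j$, $\le j$ and $>j$ select windows. We claim that, with probability at least $3/4$,

$$\|V^Te_1\|,\ \|U'^Te_1\|,\ \|V^TU'\|,\ \|\Gamma_{>j,\le j}\|\le\eta\quad\text{for all }j,\tag{14}$$

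$$\|\Gamma_{jj}^2\|\le1/4\quad\text{for all }j\le J+2.\tag{15}$$

For (14), form a $K\times(2K+1)$ matrix $X$. Its row $s$ lists the inner products of the fresh vector of step $s$ with $e_1$ and with all $u_t,v_t$ for $t<s$. The entries with $t\ge s$ are zero. The matrix with columns $e_1,u_t,v_t$ has norm at most $\sqrt3$. Lemma 4, applied to $X/2$, gives

$$\Pr(\|X\|>\eta/2)\le9^{3K+1}e^{-d\eta^2/256}\le1/8.$$

The matrix $V^TU'$ is the sum of a submatrix of $X$ and the transpose of another. The other matrices in (14) are submatrices of $X$. So (14) holds whenever $\|X\|\le\eta/2$.

For (15), note that $v_s^Tu_t=0$ when the two steps belong to the same matrix. Hence $\Gamma_{jj}=0$ for $j=J+1,J+2$. For $j\le J$, listing the steps of $A_1$ first gives

$$\Gamma_{jj}=\begin{bmatrix}0&Y\\Y'&0\end{bmatrix},\qquad\|\Gamma_{jj}^2\|\le\|Y\|.$$

The entries of $Y$ are the inner products of the fresh forward vectors of $A_1$ with the chosen forward vectors of $A_2$ in window $j$.

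Condition on the seed, on $A_2$, and on all pairs before this window. By Lemma 3, the evaluation points of $a_2$, and hence all pairs of $A_2$ in the window, are functions of the string $\zeta$. By (12), there are at most $2^{d/1000}$ strings. Each string specifies a fixed matrix with $Qr$ orthonormal columns, to which Lemma 4 applies. Since $Qr\le d/4000$, a union bound over the strings gives

$$\Pr(\|Y\|>1/4)\le2^{d/1000}\,9^{2Qr}e^{-d/256}\le e^{-d/500}.$$

The sum over the $J\le d$ windows is at most $1/8$ for large $C$. This proves the claim. From now on, assume (14) and (15).

**Step 4: coordinates of the equilibrium.** Let $\tilde z=\sum_{l<M}q^lW^le_1$. Since $q^M\le\eta$,

$$\|\tilde z\|\le1/\delta,\qquad\|\tilde z-z^*\|\le\eta/\delta.$$

Window $J+3$ ensures that $\tilde z=U\alpha+U'\beta$ for some $\alpha,\beta$, each of norm at most $1/\delta$. Therefore

$$U\alpha+U'\beta-qV\alpha-qV'\beta=e_1+\omega,\qquad\|\omega\|\le\eta.\tag{16}$$

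Multiplying (16) by $U'^T$ and using (14) gives $(1-q)\|\beta\|\le\eta/\delta+2\eta$. Multiplying it by $V^T$ gives the same bound for $\|\Gamma\alpha-q\alpha\|$. Thus

$$\|\beta\|\le3\eta/\delta^2,\qquad\|\Gamma\alpha-q\alpha\|\le3\eta/\delta.\tag{17}$$

It follows that $e_1^TW\tilde z=e_1^T(V\alpha+V'\beta)=O(\eta/\delta^2)$. Taking squared norms in $\tilde z-\omega=e_1+qW\tilde z$ yields

$$(1-q^2)\|\tilde z\|^2=1+O(\eta/\delta^2).$$

For small $c_0$, this implies $\|z^*\|\le R$, so the game is admissible.

Define $E_j=(1-q^2)\|\alpha_{>j}\|^2$. By (17) and $\|\beta\|\le1/\delta$, we have $(1-q^2)\|\beta\|^2\le6\eta/\delta^2$. Hence $E_0=1+O(\eta/\delta^2)$.

**Step 5: progress in one window.** Fix $1\le j\le J+2$. Let $\varphi=\Gamma_{\cdot,>j}\,\alpha_{>j}$, so that $\|\varphi\|\le\|\alpha_{>j}\|$. Reading the second bound of (17) in the rows $>j$ and in the rows $j$, and using (14), gives

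$$\|\varphi_{>j}-q\alpha_{>j}\|\le4\eta/\delta,\qquad\|(qI-\Gamma_{jj})\alpha_j-\varphi_j\|\le4\eta/\delta.\tag{18}$$

The first inequality implies

$$\|\varphi_j\|^2\le\|\alpha_{>j}\|^2-\|\varphi_{>j}\|^2\le E_j+8\eta/\delta^2.$$

By (15), the matrix $(qI-\Gamma_{jj})^{-1}=(qI+\Gamma_{jj})(q^2I-\Gamma_{jj}^2)^{-1}$ has norm at most 8. The second inequality of (18) then gives $\|\alpha_j\|^2\le128E_j+O(\eta/\delta^2)$. Since $1-q^2\le2\delta$,

$$E_{j-1}=E_j+(1-q^2)\|\alpha_j\|^2\le(1+256\delta)E_j+O(\eta/\delta).$$

Iterate this inequality and sum the geometric series of errors. By (13), for small $c_0$,

$$E_{J+2}\ge e^{-256\delta(J+2)}-O(\eta/\delta^2)\ge\varepsilon-O(c_0\varepsilon^2)\ge9\varepsilon^2.$$

The vector $z(T)$ lies in the span of the $u_s$ from windows $1,\dots,J+2$. Hence

$$\|x(T)-x^*\|\ge\|\alpha_{>J+2}\|-\eta/\delta\ge\tfrac32\varepsilon R-\eta/\delta>\varepsilon R.$$

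With probability at least $3/4$ over $A_1$, $A_2$ and the seed, the game is thus admissible and the strategy fails. By averaging, some admissible game makes it fail with probability at least $3/4$. □

### 6.6 Proof of Theorem 3

Relabel $i,i'$ as $1,2$, and put $L=2$, $\delta=\mu=2/\kappa$ and $q=1-\delta$. Let $r=\rho(\mathcal G_1,m_1/2)$. Choose $a_1$ in coalition 1 with

$$(r-1)|B(a_1,r-1)|<m_1/2,$$

and any $a_2$ in coalition 2. Split the $T$ rounds into $J=\lceil T/r\rceil$ windows of at most $r$ rounds. A *query* means an evaluation point of $a_1$ or $a_2$.

**The game.** We will choose orthonormal vectors $u_1,\dots,u_{4J}\in\mathbb R^n$. The odd ones are supported on coalition 1 and the even ones on coalition 2. Let $z_l=u_l^Tx$, let $z_0>0$ be a constant, and define the *links*

$$h_l(x)=-qz_{l-1}z_l,\qquad l=1,\dots,4J.$$

Agent $a_1$ has cost $\|x_1\|^2/2$ plus the odd links. Agent $a_2$ has cost $\|x_2\|^2/2$ plus the even links. The other costs are as in Section 6.5. Then

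$$\mathcal P(x)=x-q\sum_lz_{l-1}u_l,\qquad x^*=z_0\sum_{l=1}^{4J}q^lu_l.$$

The linear part of $\mathcal P$ is the identity minus $q$ times a contraction. Choose $z_0$ so that $\|x^*\|=R$. This value does not depend on the vectors, and Assumption 2 holds.

**Choosing the vectors.** In window $k$, we answer $a_1$ using only its links with $l\le2k-1$, and $a_2$ using only its links with $l\le2k-2$. These answers agree with the full costs under two conditions:

- the queries of $a_1$ in window $k$ are orthogonal to $u_l$ for all $l\ge2k$;
- the queries of $a_2$ in window $k$ are orthogonal to $u_l$ for all $l\ge2k-1$.

Indeed, every omitted link then vanishes at the query, together with its gradient.

Suppose that $u_1,\dots,u_{2k-2}$ and the first $k-1$ windows are fixed. Let $\mathcal E$ be the space of vectors supported on coalition 1 that are orthogonal to these vectors and to all earlier queries. At no point do we impose more than $4J+2QT+1\le7QT$ linear conditions on a vector. Therefore

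$$\dim\mathcal E\ge m_1-7QT\ge m_1/2+QT.$$

For each unit vector $u\in\mathcal E$, simulate window $k$ with $u_{2k-1}=u$. Let $\zeta(u)$ be the vector of readings in Lemma 3 for $a=a_1$. It has fewer than $m_1/2$ entries. Let $y_s(u)$ be the queries of $a_2$ in this window, of which there are at most $QT$. These functions are continuous because the strategy is continuous. The map

$$u\longmapsto\Big(\zeta(u)-\zeta(-u),\ \big(u^T(y_s(u)+y_s(-u))\big)_s\Big)$$

is continuous and odd, and its target has dimension less than $\dim\mathcal E$. By the Borsuk–Ulam theorem, it has a zero $u$.

At this zero, $\zeta(u)=\zeta(-u)$. The answers given to agents other than $a_1$ do not involve $u$, so Lemma 3 gives $y_s(u)=y_s(-u)$. Hence $u^Ty_s(u)=0$ for every $s$. Set $u_{2k-1}=u$ and fix window $k$ accordingly. Then choose $u_{2k}$, supported on coalition 2, orthogonal to all earlier vectors and all queries so far.

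After window $J$, choose $u_{2J+1},\dots,u_{4J}$ orthogonal to all earlier vectors, all queries and $x(T)$. These choices are possible because $m_1,m_2>7QT$. Both conditions above now hold, so the simulated run is the true run on the resulting game.

**The error.** Since $x(T)$ is orthogonal to $u_l$ for $l>2J$,

$$\|x(T)-x^*\|^2\ge z_0^2\sum_{l=2J+1}^{4J}q^{2l}=\frac{R^2q^{4J}}{1+q^{4J}}\ge\frac{R^2q^{4J}}2.$$

As $\delta\le1/2$, we have $q\ge e^{-2\delta}$. By (4), $J\le2T/\rho(\mathcal G_1,m_1)+1$. Therefore

$$\|x(T)-x^*\|\ge\frac{Re^{-2}}{\sqrt2}\exp\Big(-\frac{8\delta T}{\rho(\mathcal G_1,m_1)}\Big),\tag{19}$$

which implies (9). □

### 6.7 Proof of Theorem 4

For the upper bound, each stage of $5\rho_1$ rounds makes $\nabla f_1(y^k)$ known to all agents. Replace (7) by Nesterov's method with $w^0=y^0=0$:

$$w^{k+1}=y^k-\frac1L\nabla f_1(y^k),\qquad y^{k+1}=w^{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(w^{k+1}-w^k).$$

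It satisfies $f_1(w^k)-f_1(x^*)\le\frac{L+\mu}2R^2e^{-k/\sqrt\kappa}$ [16, Section 2.2]. Strong convexity then gives $\|y^k-x^*\|=O(\sqrt\kappa\,Re^{-k/(2\sqrt\kappa)})$. Taking $\theta=e^{-1/(2\sqrt\kappa)}$ in (5) proves the claim.

For the lower bound, put $L=4$, $\delta=2/\sqrt\kappa$, $\mu=\delta^2$ and $q=1-\delta$. Choose $r$, $J$ and $a_1$ as in Section 6.6. The ball $B(a_1,r-1)$ has fewer than $m_1$ agents, so we can choose $a_2$ outside it. All vectors $u_l$ now lie in $\mathbb R^{m_1}$. Use the links

$$h_l=\frac q2(z_l-z_{l-1})^2,$$

with $\frac{q\delta}2z_{4J}^2$ added to the last one. Agent $a_1$ holds $\frac{\delta^2}2\|x\|^2$ and the odd links. Agent $a_2$ holds the even links, and all other costs are zero.

The eigenvalues of the total Hessian lie between $\delta^2$ and $\delta^2+4q\le4$. At the point with $z_l=z_0q^l$, the derivative of the total cost along each $u_l$ equals $z_l(\delta^2-\delta+q\delta)=0$. So again $x^*=z_0\sum_lq^lu_l$.

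As before, each link with $l\ge2$ vanishes together with its gradient when $z_{l-1}=z_l=0$. The choice of vectors in Section 6.6 therefore applies unchanged and gives (19) with $\delta=2/\sqrt\kappa$. □
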